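\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{Asynchronous Stochastic Approximation with Differential Inclusions:\\ A Short Proof by Waiting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Perkins and Leslie says that an asynchronous stochastic approximation with a set-valued mean field follows a differential inclusion in which every component moves at a relative rate of at least $\varepsilon>0$. A short, self-contained proof is given. One inequality, derived from the mean waiting time until a component is next updated, replaces both the averaging theorems for Markov noise and the weak convergence argument. The assumptions on the updating schedule and on the noise are slightly weakened. The theorem has to be read with three conventions, the main one being that the mean field is taken component by component. Counterexamples show that the printed statement is false if any one of them is dropped.
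\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent learning along the path of a Markov decision process can revise only the estimates attached to its current state, and those estimates influence where it goes next. Asynchronous stochastic approximation is the usual model for algorithms of this kind. This paper gives an elementary proof of one of its basic results, due to Perkins and Leslie \cite{PL}.

In a synchronous stochastic approximation (SA) all $K$ components move together:
\[
x_n-x_{n-1}\in\alpha(n)\big[F(x_{n-1})+V_n+d_n\big].
\]
Here $\alpha(n)$ is a step size, $V_n$ is martingale noise and $d_n\to0$. Bena\"{\i}m, Hofbauer and Sorin \cite{BHS} showed that bounded iterates of this form shadow solutions of $\dot x\in F(x)$. In the asynchronous model of Borkar \cite{Borkar98} and of Konda and Borkar \cite{KB}, a random set of components moves, and each takes its step size from its own count of updates. Those papers take $F$ to be a Lipschitz function and assume that every component is updated with positive frequency, as does the recent work of Yu, Wan and Sutton \cite{YWS}.

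Perkins and Leslie \cite[Theorem 3.1]{PL} allow $F$ to be set-valued, and assume instead that the updated sets form a Markov chain controlled by the iterate.\footnote{All numbering in, and comments on, \cite{PL} refer to the arXiv version of December 2011.} They conclude that the process shadows solutions of
\begin{equation}
\dot x\in\Omega^\varepsilon_K\cdot F(x)
\label{eq:PL}
\end{equation}
for some $\varepsilon>0$, where $\Omega^\varepsilon_K$ is the set of diagonal matrices with diagonal entries in $[\varepsilon,1]$. Their argument uses Borkar's theorem on controlled Markov noise \cite{Borkar06}, a modification of a theorem of Ma, Makowski and Shwartz \cite{MMS}, weak compactness in $L^2$, an auxiliary sequence of rate matrices, and the synchronous theorem of \cite{BHS}. We know of no other proof. Baudin and Laraki \cite[Theorem D.5]{BL} obtain a variant for correlated updates by retracing the same steps. Yaji and Bhatnagar \cite{YB} treat set-valued mean fields with iterate-dependent Markov noise, but for a common, deterministic, square-summable step size, so their result does not cover individual counters.

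The proof given here uses none of these results. Freeze the iterate and let $h$ be the mean time until component $i$ is next updated. The first-step equation for $h$ bounds the indicator of an update of $i$ from below by a positive constant, up to three error terms. Summing this bound shows that the counters are comparable. Summing it again with weights $\alpha(n)$ gives the rate $\varepsilon$. The inclusion is then read off from difference quotients of a limit path. The only tools are classical martingale estimates and the Arzel\`a--Ascoli theorem.

Several ingredients are borrowed. Splitting a function of a Markov chain into a martingale difference, a telescoping term and a remainder is the Poisson equation method of M\'etivier and Priouret; see \cite{BMP,MMS}. We use a one-sided form of it, suggested by Kac's relation between return times and frequencies \cite{Kac}. The rescaling of the noise in Lemma~\ref{lem:noise} is a truncated form of that in \cite[Appendix A.2]{PL}. The final passage to the limit is the classical one for approximate solutions of convex inclusions \cite{Filippov}.

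Taken literally, the statement printed in \cite{PL} is false. We prove it under the following conventions.
\begin{itemize}
\item[(C1)] \emph{The mean field is taken component by component.} In \eqref{eq:PL}, $F(x)$ stands for the product $F_1(x)\times\dots\times F_K(x)$ of its projections. The recursion \cite[(2.3)]{PL} involves $F$ only through these projections, and the selection made after \cite[(3.1)]{PL} treats $F(x)$ as their product. Nothing changes if $F$ is single-valued or is specified by its components.
\item[(C2)] \emph{The noise which actually enters an update has conditional mean zero.} This is automatic under one of the two noise assumptions of \cite{PL}. Under the other it is used without comment in \cite[Appendix A.2]{PL}.
\item[(C3)] \emph{A shadowing solution need not start exactly on the interpolated path.} This is the correction which Bena\"{\i}m, Hofbauer and Sorin \cite{BHSnote} have since made to their own definition.
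\end{itemize}
Subject to these, the theorem is proved in full: for the same recursion, on the same time scale, under either noise assumption, and with a deterministic $\varepsilon$.

Section~\ref{sec:background} sets up the notation. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:examples} shows that none of (C1)--(C3) can be dropped, and Section~\ref{sec:summary} is a summary. The one standard estimate which we take from the synchronous theory is reproved in the appendix.

\section{Background}
\label{sec:background}

Products of sets are formed element by element. For example, $[\varepsilon,1]\cdot G=\{\omega g;\ \omega\in[\varepsilon,1],\ g\in G\}$.

\subsection{Differential Inclusions and Negligible Sequences}

\begin{definition}
A set-valued map $F$ on $\R^K$ is a \emph{stochastic approximation map} if its graph is closed, its values are non-empty compact convex subsets of $\R^K$, and $\sup_{z\in F(x)}\|z\|\le c(1+\|x\|)$ for some constant $c$.
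\end{definition}

Such a map is upper semi-continuous: any neighbourhood of $F(x)$ contains $F(x')$ for all $x'$ close to $x$. The same is then true of its projection $F_i(x)$ on the $i$th coordinate. A \emph{solution} of $\dot x\in F(x)$ is an absolutely continuous path satisfying the inclusion almost everywhere.

\begin{definition}[\cite{BHS}, as corrected in \cite{BHSnote}]
\label{def:APT}
A continuous path $z:[0,\infty)\to\R^K$ is an \emph{asymptotic pseudo-trajectory} to $\dot x\in F(x)$ if, for every $T>0$,
\[
\lim_{t\to\infty}\ \inf_y\ \sup_{0\le s\le T}\|z(t+s)-y(s)\|=0,
\]
where $y$ ranges over the solutions on $[0,T]$.
\end{definition}

Solutions for a stochastic approximation map extend to all times, so it makes no difference that \cite{BHSnote} uses solutions on $\R$.

Let $\alpha(n)>0$ be non-increasing, with $\alpha(n)\to0$ and $\tau_n:=\sum_{k=1}^n\alpha(k)\to\infty$. It is convenient to name the noise condition of Kushner and Clark \cite{KC}.

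\begin{definition}
A sequence $\{e_n\}$ is \emph{negligible} if, for every $T>0$,
\[
\lim_{n\to\infty}\ \sup\Big\{\Big|\sum_{k=n+1}^m e_k\Big|;\ m\ge n,\ \tau_m-\tau_n\le T\Big\}=0 .
\]
\end{definition}

Negligible sequences tend to zero, form a vector space, and remain negligible when finitely many terms are changed. Any sequence which is $o(\alpha(n))$ is negligible. The following estimate is standard (\cite[Propositions 4.2 and 4.4]{Benaim}, \cite[Proposition 1.4]{BHS}); its proof is recalled in Appendix~\ref{app}.

\begin{theorem}
\label{thm:martingale}
Let $\{W_n\}$ be a real martingale difference sequence for a filtration $\{\cF_n\}$. Then $\{\alpha(n)W_n\}$ is almost surely negligible if either
\begin{itemize}
\item[(a)] $\sum_n\alpha(n)^{1+q/2}<\infty$ and $\sup_n\E|W_n|^q<\infty$ for some $q\ge2$; or
\item[(b)] $\sum_n e^{-c/\alpha(n)}<\infty$ for all $c>0$, and there is $\Gamma>0$ such that $\E[e^{\lambda W_n}\mid\cF_{n-1}]\le e^{\Gamma\lambda^2/2}$ for all $n$ and all $\lambda\in\R$.
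\end{itemize}
\end{theorem}

Uniformly bounded martingale differences meet the condition on $W_n$ in both cases; in (b) this is Hoeffding's lemma.

\subsection{Asynchronous Updates}

Let $I=\{1,\dots,K\}$ and let $\bar I$ be a family of non-empty subsets of $I$. At iteration $n\ge1$ the components in a random set $\bar I_n\in\bar I$ are updated. Put
\[
\chi_n(i):=\mathbb{I}_{\{i\in\bar I_n\}},\qquad
\nu_n(i):=\sum_{k=1}^n\chi_k(i),\qquad
a_n(i):=\alpha\big(\nu_n(i)\big)\chi_n(i).
\]
Thus $a_n(i)$ is the step size of component $i$, and is zero when $i\notin\bar I_n$. The process is
\begin{equation}
x_n(i)=x_{n-1}(i)+a_n(i)\big[f_{n-1}(i)+V_n(i)+d_n(i)\big],\qquad f_{n-1}(i)\in F_i(x_{n-1}),
\label{eq:SA}
\end{equation}
with no restriction on how the $f_{n-1}(i)$ are selected. Let $\cF_n$ be the history up to iteration $n$, so that $x_n$, $\bar I_n$ and $V_n$ are $\cF_n$-measurable. Following (C2), that $V_n$ is martingale noise means
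\begin{equation}
\E\big[\chi_n(i)V_n(i)\mid\cF_{n-1}\big]=0\qquad\text{for all } i \text{ and } n.
\label{eq:centred}
\end{equation}

As in \cite{PL}, iteration $n$ is given the duration $\bar\alpha_n:=\max_i a_n(i)$. Set $\bar\tau_n:=\sum_{k=1}^n\bar\alpha_k$, and let $\bar x$ be the piecewise linear path with $\bar x(\bar\tau_n)=x_n$. Because $\nu_n(i)\le n$,
\begin{equation}
a_n(i)\ge\alpha(n)\chi_n(i)\qquad\text{and}\qquad\bar\alpha_n\ge\alpha(n).
\label{eq:trivial}
\end{equation}
In particular $\bar\tau_n\to\infty$.

\section{The Asynchronous Theorem}
\label{sec:main}

\subsection{Main Result}

For $\varepsilon\in(0,1]$ define
\[
\bar F(x):=\Omega^\varepsilon_K\cdot\big(F_1(x)\times\dots\times F_K(x)\big)=\prod_{i\in I}\big([\varepsilon,1]\cdot F_i(x)\big).
\]
If $F$ is a stochastic approximation map then so is $\bar F$, whose values are products of compact intervals. Assumptions (A1)--(A5) are listed in Section~\ref{sec:assumptions}.

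\begin{theorem}
\label{thm:main}
Suppose that the process \eqref{eq:SA}--\eqref{eq:centred} satisfies (A1)--(A5). Then there is a deterministic $\varepsilon>0$ such that $\bar x$ is almost surely an asymptotic pseudo-trajectory to
\begin{equation}
\dot x\in\bar F(x).
\label{eq:DI}
\end{equation}
\end{theorem}

An explicit value of $\varepsilon$ is given in Corollary~\ref{cor:rate}.

\subsection{Assumptions}
\label{sec:assumptions}

\begin{itemize}
\item[(A1)] The iterates stay in a fixed compact set $C\subset\R^K$, and $d_n\to0$.
\item[(A2)] The sequence $\alpha(n)>0$ is non-increasing, tends to zero and has infinite sum. For each $\theta\in(0,1)$ there is a constant $A_\theta$, which we take to be an integer, such that $\alpha(\lfloor\theta n\rfloor)\le A_\theta\,\alpha(n)$ for $n\ge1/\theta$.
\item[(A3)] $F$ is a stochastic approximation map.
\item[(A4)] There are irreducible stochastic matrices $P(x)$ on $\bar I$, continuous in $x\in C$, such that
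\[
\PP(\bar I_n=\cJ\mid\cF_{n-1})=P_{\bar I_{n-1},\cJ}(x_{n-1})\qquad\text{for } n\ge2 .
\]
Every $i\in I$ belongs to some member of $\bar I$.
\item[(A5)] One of the following holds.
\begin{itemize}
\item[(a)] $\sum_n\alpha(n)^{1+q/2}<\infty$ and $\sup_n\E\|V_n\|^q<\infty$ for some $q\ge2$.
\item[(b)] $\sum_n e^{-c/\alpha(n)}<\infty$ for all $c>0$. Each $V_n(i)$ is independent of $\bar I_n$ given $\cF_{n-1}$, and there is $\Gamma>0$ such that $\E[e^{\lambda V_n(i)}\mid\cF_{n-1}]\le e^{\Gamma\lambda^2/2}$ for all $i$, $n$ and $\lambda\in\R$.
\end{itemize}
\end{itemize}

Each assumption is implied by its namesake in \cite{PL}. We have dropped the aperiodicity of $P(x)$, its Lipschitz dependence on $x$, and the independence between components of the noise in (A5)(b). Note that (A5)(b) implies \eqref{eq:centred}.

We do not yet know that $a_n(i)$ is of order $\alpha(n)$, so we first control the noise with truncated step sizes.

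\begin{lemma}
\label{lem:noise}
Almost surely, $\min\{a_n(i),A\alpha(n)\}\,V_n(i)$ is negligible for every $i\in I$ and every integer $A\ge1$.
\end{lemma}

\begin{proof}
The sequence equals $\alpha(n)W_n$, where $W_n=c_n\chi_n(i)V_n(i)$ and
\[
c_n=\min\big\{\alpha(\nu_{n-1}(i)+1)/\alpha(n),\,A\big\}.
\]
Since $c_n$ is $\cF_{n-1}$-measurable, $W_n$ is a martingale difference by \eqref{eq:centred}, and $|W_n|\le A|V_n(i)|$. Under (A5)(b), $\E[e^{\lambda W_n}\mid\cF_{n-1}]$ is a convex combination of $1$ and $\E[e^{\lambda c_nV_n(i)}\mid\cF_{n-1}]$, so it is at most $e^{\Gamma A^2\lambda^2/2}$. Hence Theorem~\ref{thm:martingale} applies under either part of (A5).
\end{proof}

\subsection{Waiting Times of Asynchronous Updates}

The next lemma is the only place where the Markov chain is used.

\begin{lemma}
\label{lem:waiting}
There is a deterministic $H\ge1$ such that, for each $i\in I$ and all $n\ge2$,
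\begin{equation}
H\chi_n(i)\ \ge\ 1+(h_n-h_{n-1})-\xi_n-r_n .
\label{eq:key}
\end{equation}
Here $h_n\in[1,H]$, the $\xi_n$ are martingale differences, $|\xi_n|\le H$, $|r_n|\le H$, and $r_n\to0$ along any sequence of indices along which $x_n-x_{n-1}\to0$.
\end{lemma}

\begin{proof}
Fix $i$, and obtain $Q(x)$ from $P(x)$ by setting to zero every column $\cJ$ with $i\in\cJ$. The row sums of $Q(x)^k$ are the probabilities that the chain $P(x)$ makes $k$ steps without updating $i$. The chain is finite and irreducible, so $Q(x)^k\to0$. The mean waiting time
\[
h(x,\cdot):=\sum_{k\ge0}Q(x)^k\mathbf 1=\big(\mathrm{Id}-Q(x)\big)^{-1}\mathbf 1
\]
is therefore finite and at least $1$. It is continuous in $x$, hence uniformly continuous on $C$. Let $H$ be the maximum of $h(x,\cI)$ over $x\in C$, $\cI\in\bar I$ and $i\in I$. Define
\[
h_n:=h(x_n,\bar I_n),\qquad
r_n:=h_n-h(x_{n-1},\bar I_n),\qquad
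\xi_n:=1+\big(1-\chi_n(i)\big)h(x_{n-1},\bar I_n)-h_{n-1}.
\]
The equation $h=\mathbf 1+Qh$ and (A4) give $\E[\xi_n\mid\cF_{n-1}]=0$. The bounds are immediate, and the convergence of $r_n$ follows from uniform continuity. Finally, the right-hand side of \eqref{eq:key} equals $\chi_n(i)h(x_{n-1},\bar I_n)$.
\end{proof}

There is an apparent circularity in using \eqref{eq:key}. To make $r_n$ small we need small increments, and for that we need the counters to be large. It is resolved by noting that a counter increases whenever it is used, so it cannot often be used while it is small.

\begin{lemma}
\label{lem:counters}
Let $A:=A_{1/(2H)}$. Almost surely, $\bar\alpha_n\le A\alpha(n)$ for all large $n$.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$, and call $n$ \emph{exceptional} if $\nu_n(j)<\theta n$ for some $j\in\bar I_n$. An exceptional $n\le N$ is among the first $\lfloor\theta N\rfloor$ update times of some component, so there are at most $K\theta N$ of them. For every other $n\ge1/\theta$, (A2) gives
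\begin{equation}
\bar\alpha_n\le A_\theta\,\alpha(n).
\label{eq:regular}
\end{equation}
Along these $n$ we have $a_n(j)V_n(j)\to0$ for every $j$, by Lemma~\ref{lem:noise} with $A_\theta$. The sequences $f_n$ and $d_n$ are bounded by (A1) and (A3). So $x_n-x_{n-1}\to0$, and hence $r_n\to0$, along the non-exceptional $n$. It follows that
\[
\limsup_{N\to\infty}\frac1N\sum_{n=2}^N|r_n|\le HK\theta .
\]
As $\theta$ is arbitrary, $\sum_{n=2}^N|r_n|=o(N)$. Also $\sum_{n=2}^N\xi_n=o(N)$ almost surely, by the strong law for bounded martingale differences. Summing \eqref{eq:key} now gives
\[
H\nu_N(i)\ge N-o(N)\qquad\text{for every } i\in I.
\]
For $\theta=1/(2H)$ there are therefore only finitely many exceptional $n$, and \eqref{eq:regular} is the claim.
\end{proof}

\begin{corollary}
\label{cor:rate}
Let $\varepsilon:=1/(AH)$. Almost surely $x_n-x_{n-1}\to0$ and, for each $i\in I$,
\begin{itemize}
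\item[(i)] $a_n(i)[V_n(i)+d_n(i)]$ is negligible;
\item[(ii)] $a_n(i)\ge\varepsilon\bar\alpha_n-e_n$ for all large $n$, where $e_n$ is negligible.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:counters}, the truncation at $A\alpha(n)$ in Lemma~\ref{lem:noise} is eventually inactive, and $a_n(i)d_n(i)=o(\alpha(n))$. This proves (i). Together with $\bar\alpha_n\to0$ it gives $x_n-x_{n-1}\to0$, so $r_n\to0$.

By \eqref{eq:trivial}, \eqref{eq:key} and Lemma~\ref{lem:counters}, for large $n$,
\[
a_n(i)\ge\alpha(n)\chi_n(i)\ge\frac{\alpha(n)}{H}-e_n\ge\varepsilon\bar\alpha_n-e_n,
\qquad e_n:=\frac{\alpha(n)}{H}\big[\xi_n+r_n-(h_n-h_{n-1})\big].
\]
The sequence $\alpha(n)\xi_n$ is negligible by Theorem~\ref{thm:martingale} and (A5), and $\alpha(n)r_n=o(\alpha(n))$. Since $\alpha$ is non-increasing, summation by parts gives
\[
\Big|\sum_{k=n+1}^m\alpha(k)(h_k-h_{k-1})\Big|\le H\alpha(n+1).
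\]
Thus $e_n$ is negligible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Fix $T>0$ and a sample path on which the conclusions of Corollary~\ref{cor:rate} hold. For $t\in[\bar\tau_{n-1},\bar\tau_n)$ put
\[
\hat x(t):=x_{n-1},\qquad u_i(t):=a_n(i)/\bar\alpha_n\in[0,1],\qquad g_i(t):=f_{n-1}(i)\in F_i\big(\hat x(t)\big).
\]
Given any negligible sequence $e_n$, consider the step function equal to $e_n/\bar\alpha_n$ on $[\bar\tau_{n-1},\bar\tau_n)$. Its integral over $[t,t+s]$, where $0\le s\le T$, consists of at most two fractional terms and a sum of consecutive $e_k$ whose indices satisfy $\sum\alpha(k)\le\sum\bar\alpha_k\le T$. So the integral tends to zero as $t\to\infty$, uniformly in $s$. By \eqref{eq:SA} and Corollary~\ref{cor:rate} we obtain, with the same uniformity,
\begin{equation}
\bar x_i(t+s)-\bar x_i(t)=\int_t^{t+s}u_ig_i+o(1),
\qquad
\varepsilon s-o(1)\le\int_t^{t+s}u_i\le s .
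\label{eq:integral}
\end{equation}

Take any sequence $t_k\to\infty$. The functions $\bar x$ and $u_ig_i$ are bounded, so by \eqref{eq:integral} the paths $\bar x(t_k+\cdot)$ are within $o(1)$ of a bounded, uniformly Lipschitz family on $[0,T]$. By the Arzel\`a--Ascoli theorem we may pass to a subsequence along which they converge uniformly to a Lipschitz path $y$. Since $x_n-x_{n-1}\to0$, the paths $\hat x(t_k+\cdot)$ also converge uniformly to $y$. As the original sequence was arbitrary, it remains only to show that $y$ solves \eqref{eq:DI}.

Let $s\in(0,T)$ be a point at which $y$ is differentiable. Fix $i\in I$ and $\delta>0$, and let $G$ be the closed $\delta$-neighbourhood of $F_i(y(s))$, a compact convex set. By upper semi-continuity, if $v>0$ is small enough then $g_i$ takes its values in $G$ on $J_k:=[t_k+s,t_k+s+v]$ for all large $k$. Convexity gives
\[
\int_{J_k}u_ig_i\in\Big(\int_{J_k}u_i\Big)\cdot G .
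\]
Letting $k\to\infty$, and using \eqref{eq:integral} on the intervals $J_k$, we find
\[
\frac{y_i(s+v)-y_i(s)}{v}\in[\varepsilon,1]\cdot G .
\]
Every point of the right-hand side is within $\delta$ of the compact set $[\varepsilon,1]\cdot F_i(y(s))$. Letting $v\to0$ and then $\delta\to0$ shows that $\dot y_i(s)\in[\varepsilon,1]\cdot F_i(y(s))$. This holds for every $i$, so $\dot y(s)\in\bar F(y(s))$ for almost every $s$. \qed

\begin{remark}
Each component $x_n(i)$ may be a vector, with $F_i(x)$ the projection of $F(x)$ on the corresponding block of coordinates. Lemma~\ref{lem:noise} is then applied to each scalar coordinate, and the rest is unchanged because only the compactness and convexity of $G$ were used. So the product in (C1) need only be taken across blocks which are updated separately. This covers mean fields built from one best-response set per state, and, with a single block, synchronous updates with an arbitrary $F$.
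\end{remark}

\begin{remark}
Convention (C3) is unnecessary when $F$ is Lipschitz in the Hausdorff metric. The endpoints of the intervals $[\varepsilon,1]\cdot F_i(z)$ are then Lipschitz in $z$. Given a solution $y$, consider the differential equation which sets $\dot z(s)$ equal to the point of $\bar F(z(s))$ nearest to $\dot y(s)$. Its right-hand side is Lipschitz in $z$, with a constant $L$ independent of $y$, and $y$ satisfies it. Its solution from $z(0)=\bar x(t)$ solves \eqref{eq:DI}, and by Gronwall's inequality stays within $e^{LT}\|\bar x(t)-y(0)\|$ of $y$ on $[0,T]$.
\end{remark}

\section{Three Examples: Why the Conventions Are Needed}
\label{sec:examples}

Each example drops one of (C1)--(C3) and keeps the other two. In each, $\alpha(n)=1/(n+1)$, assumptions (A1)--(A5) hold as printed in \cite{PL}, and the conclusion fails for every $\varepsilon\in(0,1]$.

\begin{example}[Without (C1)]
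Let $K=3$ and $V_n=d_n=0$, and let $F(x)$ be the probability simplex $\Delta\subset\R^3$ for every $x$. Let $\bar I_n=\{i_n\}$, where $i_n$ is the simple random walk on a triangle, an irreducible and aperiodic chain. Select as $f_n\in\Delta$ the unit vector in direction $i_n$. Since $i_{n+1}\ne i_n$, the updated component always receives the increment zero, and $x_n$ is constant.

However, every vector in $\Omega^\varepsilon_3\cdot\Delta$ has coordinate sum at least $\varepsilon$. Along any solution of $\dot x\in\Omega^\varepsilon_3\cdot\Delta$ the sum of the coordinates therefore grows by at least $\varepsilon$ in unit time, and a constant path is not an asymptotic pseudo-trajectory. Passing to the convex hull of $\Omega^\varepsilon_3\cdot\Delta$ does not help. Nor does requiring the whole vector $f_n\in F(x_n)$ to be chosen before $\bar I_{n+1}$ is known, since that is already so.
\end{example}

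The argument of \cite[Section 3.3]{PL} breaks down where it asserts that $u_i$ and $\max\{u_i,\varepsilon\}$ have the same weak limits. When one component is updated at a time, $\sum_i(\max\{u_i,\varepsilon\}-u_i)$ is the constant $(K-1)\varepsilon$.

\begin{example}[Without (C2)]
Let $K=2$, $d_n=0$ and $F\equiv\{(-1,-1)\}$, and let the $\bar I_n$ be independent and uniform on $\{\{1\},\{2\}\}$. Put $V_n(i)=2\chi_n(i)-1$. This is a bounded martingale difference sequence, but \eqref{eq:centred} fails. The noise cancels the mean field in the updated component, so $x_n$ is constant. Along every solution of \eqref{eq:DI} both coordinates decrease at rate at least $\varepsilon$.
\end{example}

\begin{example}[Without (C3)]
Definition 2.2 of \cite{PL} compares $\bar x(t+s)$ with solutions started exactly at $\bar x(t)$. Let $K=1$, $V_n=0$, $F(x)=\{\sqrt{|x|}\}$, $x_0=1$ and $d_n=-n^{-1/2}-n^{-1}$. Then $x_n=1/(n+1)$, so $\bar x(t+1)\to0$. Every solution of \eqref{eq:DI} with $y(0)=\bar x(t)>0$ has $\dot y\ge\varepsilon\sqrt y$, and hence $y(1)\ge\varepsilon^2/4$. This difficulty is unrelated to asynchrony. It is the one corrected in \cite{BHSnote}, where the observation is credited to Schechtman.
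\end{example}

\section{Summary}
\label{sec:summary}

The theorem of Perkins and Leslie asks only for a lower bound on the rate at which each component moves, so there is no need to identify limiting rates or stationary distributions. The waiting time inequality \eqref{eq:key} supplies the bound directly. Its plain sum makes the individual step sizes comparable, and its weighted sum gives $\varepsilon=1/(HA_{1/(2H)})$, where $H$ is the largest mean waiting time for an update. Convexity of the sets $F_i(x)$ then turns this bound into the differential inclusion.

\appendix
\section{Proof of Theorem \ref{thm:martingale}}
\label{app}

This is the usual argument; see \cite{Benaim}. Split the indices into the finite blocks $B_j:=\{n\ge1;\ j\le\tau_n<j+1\}$, ignoring any which are empty. Then $\sum_{n\in B_j}\alpha(n)\le D:=1+\alpha(1)$. A range of indices with $\tau_m-\tau_n\le T$ meets at most $T+2$ blocks. It is therefore enough to show that, almost surely,
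\[
S_j:=\max_{m\in B_j}\Big|\sum_{n\in B_j,\ n\le m}\alpha(n)W_n\Big|\to0 .
\]
In case (a), the Burkholder--Davis--Gundy and H\"older inequalities give a constant $c_q$ such that
\[
\E S_j^q\le c_q\,\E\Big(\sum_{n\in B_j}\alpha(n)^2W_n^2\Big)^{q/2}
\le c_qD^{q/2-1}\sum_{n\in B_j}\alpha(n)^{1+q/2}\,\E|W_n|^q .
\]
In case (b), let $n_j:=\min B_j$, so that $\sum_{n\in B_j}\alpha(n)^2\le D\alpha(n_j)$. Apply the maximal inequality to the non-negative supermartingales $\exp\{\pm\lambda\sum\alpha(n)W_n-\frac12\Gamma\lambda^2\sum\alpha(n)^2\}$, with the sums starting at $n_j$. Optimising over $\lambda$ gives
\[
\PP(S_j\ge\delta)\le2\exp\Big\{-\frac{\delta^2}{2\Gamma D\alpha(n_j)}\Big\}.
\]
In both cases $\sum_j\PP(S_j\ge\delta)<\infty$ for every $\delta>0$, and the Borel--Cantelli lemma finishes the proof. \qed

\end{document}
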